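\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Slower than algebraic convergence to the balanced state in mean-field
integrate-and-fire networks with Gaussian connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The firing rates of a homogeneous balanced network of $N$ neurons differ from their large-$N$ limit by $\mathcal O(1/\sqrt N)$. We show that no algebraic rate holds for the ring network of Rosenbaum and Doiron. For Gaussian connectivity and any broader, non-flat Gaussian input, every solution of the integrate-and-fire mean-field equation lies at least $\exp(-C\sqrt{\log N})$ from the balanced solution. If excitation is broader than inhibition, or equally broad with a condition on the gains, we construct solutions that converge on this scale and find their error up to a constant factor. The sharp exponent is set by complex singularities of the input current that balance requires. A lower bound of the same form holds for the instantaneous rates of a finite spiking network with probabilistic synapses and exponential firing intensity, at times when its population rate is bounded.
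\end{abstract}

\maketitle

A standard explanation for the irregular firing of cortical neurons is that they receive large excitatory and inhibitory currents which nearly cancel~\cite{vvs}. When $N$ neurons interact through synapses of order $1/\sqrt N$, cancellation forces the limiting firing rates to solve a linear equation that does not depend on the neuron model. With finitely many homogeneous populations, the nonlinearity of the neurons enters only through corrections of order $1/\sqrt N$~\cite{vvs,am}. The usefulness of the limit rests on the smallness of these corrections.

The theory was carried to networks on a ring in Refs.~\cite{houches,rd}. For Gaussian profiles, Rosenbaum and Doiron~\cite{rd} obtained the conditions $\sigma_o>\sigma_\ee\ge\sigma_\ii$ on the widths of external input, excitation and inhibition. They observed numerically that the fixed point of the integrate-and-fire mean-field equation then approaches the balanced solution. Their finite-size formula, developed further in Ref.~\cite{er18}, replaces the neuron by a threshold-linear unit. Later work treats kernels without translation invariance~\cite{er20} and proves a kinetic limit for interacting diffusions with kernels of finite rank~\cite{mv}. We know of no earlier rate of convergence for integrate-and-fire neurons with Gaussian kernels.

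Here we show that the convergence seen in Ref.~\cite{rd} cannot be improved to any power of $N$. For non-flat Gaussian input broader than both recurrent profiles, every solution of the mean-field equation has error at least $\exp(-C\sqrt{\log N})$ (Theorem~\ref{T:lower}). This scale is attained, with a sharp exponent, if $\sigma_\ee>\sigma_\ii$, or if $\sigma_\ee=\sigma_\ii$ and a gain condition holds (Theorem~\ref{T:sharp}). We also prove the lower bound with no mean-field assumption for a network with probabilistic synapses and exponential firing intensity, at times of bounded population rate (Theorem~\ref{T:spiking}).

The mechanism has two parts. Gaussian connections can shape only the first $\mathcal O(\sqrt{\log N})$ Fourier modes of the input current. The current needed to produce the balanced rates, however, is singular at a complex position, so its modes decay only geometrically. Slow convergence is familiar in severely ill-posed problems whose solution is not smooth enough~\cite{hohage}. In convex regularization, sufficient conditions for fast convergence are placed on a nonlinear function of the solution~\cite{bo}. In our problem the balanced solution is an entire function, and the neuron itself forces the analogous condition to fail.

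\paragraph{Network model.}

We use the model of Ref.~\cite{rd} on the ring $\Gamma=\mathbb R/\mathbb Z$. Write $\wt f(n)=\int_\Gamma f(x)e^{-2\pi inx}dx$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product. The periodized Gaussian $G_s$ has $\wt G_s(n)=e^{-2\pi^2s^2n^2}$. We abbreviate $G_{\sigma_\beta}$ to $G_\beta$ for $\beta\in\{\ee,\ii\}$. Firing rates $\nu=(\nu_\ee,\nu_\ii)$ generate currents with mean and variance
\begin{equation}\label{E:muV}
\begin{aligned}
\mu_\alpha&=\sqrt N\left[w_{\alpha\ee}G_\ee*\nu_\ee-w_{\alpha\ii}G_\ii*\nu_\ii+\overline j_\alpha\, j\right],\\
V_\alpha&=b_{\alpha\ee}G_\ee*\nu_\ee+b_{\alpha\ii}G_\ii*\nu_\ii ,
\end{aligned}
\end{equation}
where $j=1-p+pG_{\sigma_o}$ and $w_{\alpha\beta},b_{\alpha\beta},\overline j_\alpha$ are positive constants. Throughout we assume
\begin{equation}\label{E:standing}
0<p\le1,\qquad \sigma_o>\sigma_\ee,\sigma_\ii>0,\qquad
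\frac{\overline j_\ee}{\overline j_\ii}>\frac{w_{\ee\ii}}{w_{\ii\ii}}>\frac{w_{\ee\ee}}{w_{\ii\ee}} .
\end{equation}
The first condition excludes flat input. The others are the conditions for a balanced solution used in Ref.~\cite{rd}. We put $\sigma=\min(\sigma_\ee,\sigma_\ii)$. Positive constants $c,C$ may depend on the model and change from line to line, but do not depend on $N$.

A membrane potential obeys $v'=\psi(v)+I(t)$, with threshold $1$, reset $0$ and a reflecting barrier at $-1$. Ref.~\cite{rd} takes $\psi(v)=-v/\tau_m$, and we allow any continuous $\psi$. In the diffusion approximation the mean interspike interval is the first passage time~\cite{siegert}
\begin{equation}\label{E:T}
T(\mu,V)=\frac2V\int_0^1\!dy\int_{-1}^y\!dy'\,
\exp\left(-\frac2V\int_{y'}^y[\psi(v)+\mu]\,dv\right).
\end{equation}
With $\phi=1/T$, the mean-field equation of Ref.~\cite{rd} is
\begin{equation}\label{E:FP}
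\nu_\alpha(x)=\phi(\mu_\alpha(x),V_\alpha(x)),\qquad\alpha=\ee,\ii .
\end{equation}
A solution means a positive integrable pair satisfying Eqs.~\eqref{E:muV} and \eqref{E:FP}.

Two properties can be read off Eq.~\eqref{E:T}. First, $T$ is holomorphic for all complex $\mu$ and $V\ne0$, and $T(tV,V)\to0$ as $t\to+\infty$. Second, for $V>0$ the map $\mu\mapsto\phi(\mu,V)$ has positive derivative and takes $\mathbb R$ onto $(0,\infty)$. Thus $\mu$ is a real-analytic function of $(\phi,V)\in(0,\infty)^2$.

Define
\[
W=\begin{bmatrix}w_{\ee\ee}&-w_{\ee\ii}\\ w_{\ii\ee}&-w_{\ii\ii}\end{bmatrix},\qquad
D=\det W,\qquad \overline\nu=-W^{-1}\overline j,\qquad B=[b_{\alpha\beta}].
\]
By Eq.~\eqref{E:standing}, $D$, $\overline\nu_\ee$ and $\overline\nu_\ii$ are positive. The balanced solution is~\cite{rd}
\begin{equation}\label{E:bal}
\nu^\infty_\beta=\overline\nu_\beta\,(1-p+pG_{s_\beta}),\qquad s_\beta^2=\sigma_o^2-\sigma_\beta^2 .
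\end{equation}
It satisfies $G_\beta*\nu^\infty_\beta=\overline\nu_\beta j$, so each associated variance $V^\infty_\alpha$ is a positive multiple of $j$. The \emph{balanced current} $\mu^\infty$ is the real-analytic function determined by
\begin{equation}\label{E:muinf}
\nu^\infty_\alpha\,T(\mu^\infty_\alpha,V^\infty_\alpha)=1 .
\end{equation}
Let $\Lambda$ act on component $\beta$ as convolution with $\sqrt N\,G_\beta$, which is the Fourier multiplier $\Lambda_\beta(n)=\sqrt N e^{-2\pi^2\sigma_\beta^2n^2}$. In terms of the error $u=\nu-\nu^\infty$, Eq.~\eqref{E:muV} becomes
\begin{equation}\label{E:err}
\mu=W\Lambda u,\qquad V=V^\infty+N^{-1/2}B\Lambda u .
\end{equation}

\paragraph{A lower bound on the distance to the balanced state.}

To deliver the balanced current, the network would need $\Lambda u=\eta$, where $\eta=W^{-1}\mu^\infty$. We will compare $\|u\|$ with
\begin{equation}\label{E:R}
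R_N=\|(1+\Lambda)^{-1}\eta\|
=\Bigg(\sum_{\beta,n}\frac{|\wt\eta_\beta(n)|^2}{(1+\Lambda_\beta(n))^2}\Bigg)^{1/2}.
\end{equation}
Let $|\mathrm{Im}\,z|<d_\beta$ be the largest strip to which $\eta_\beta$ extends holomorphically, so that $\limsup_{n}|\wt\eta_\beta(n)|^{1/n}=e^{-2\pi d_\beta}$. Put
\begin{equation}\label{E:lambda}
\lambda=\min\left(\frac{d_\ee}{\sigma_\ee},\frac{d_\ii}{\sigma_\ii}\right)>0 .
\end{equation}
For every $\lambda'<\lambda$ and all large $N$,
\begin{equation}\label{E:Rup}
R_N\le e^{-\lambda'\sqrt{\log N}} .
\end{equation}
To see this, fix $0<d<d_\beta$ and let $n_\beta=\sqrt{\log N}/(2\pi\sigma_\beta)$, the point at which $\Lambda_\beta$ equals one. We have $|\wt\eta_\beta(n)|\le Ce^{-2\pi d|n|}$, so the modes $|n|>n_\beta$ contribute $\mathcal O(e^{-2\pi dn_\beta})$. On $[0,n_\beta]$ the function $e^{-2\pi dn}/\Lambda_\beta(n)$ is log-convex, so it is at most $\max(N^{-1/2},e^{-2\pi dn_\beta})$. Summing gives Eq.~\eqref{E:Rup}.

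\begin{theorem}\label{T:lower}
Assume Eq.~\eqref{E:standing}. There are $c,C>0$ such that, for all large $N$, every solution of Eq.~\eqref{E:FP} satisfies
\[
\|\nu-\nu^\infty\|\ \ge\ cR_N\ \ge\ e^{-C\sqrt{\log N}} .
\]
In particular $\lambda<\infty$.
\end{theorem}

No stability assumption is made. We prove the first inequality now and the second in the next section. ``Degree'' always refers to trigonometric polynomials.

\begin{lemma}\label{L:bern}
If $P$ has degree at most $m$ and $|P|\le M$ outside a subset of $\Gamma$ of measure at most $1/(4\pi m)$, then $\|P\|_\infty\le2M$.
\end{lemma}

\begin{proof}
Every point is within $1/(4\pi m)$ of a point where $|P|\le M$. Bernstein's inequality $\|P'\|_\infty\le2\pi m\|P\|_\infty$ gives $\|P\|_\infty\le M+\|P\|_\infty/2$.
\end{proof}

\begin{proof}[Proof of the first inequality]
Let $\delta=\|u\|$. By Eq.~\eqref{E:Rup} we may assume $\delta\le1/\log N$. Since $\|V-V^\infty\|_\infty\le C\delta$, the variances lie in a fixed compact subset of $(0,\infty)$. By Chebyshev's inequality, so do the rates, outside a set of measure $C\delta^2$. Hence $|\mu_\alpha|\le C$ outside that set.

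Put $m=\lceil\sqrt{\log N}/(2\pi\sigma)\rceil$. For $|n|>m$,
\begin{equation}\label{E:band}
\Lambda_\beta(n)\le e^{-2\pi^2\sigma^2(n^2-m^2)} .
\end{equation}
By Eq.~\eqref{E:err}, $\mu_\alpha$ is therefore uniformly within $C\delta$ of a polynomial of degree at most $m$. As $m\delta^2\to0$, Lemma~\ref{L:bern} bounds $\mu_\alpha$ on all of $\Gamma$, uniformly in $N$.

The pairs $(\nu_\alpha,V_\alpha)$ now stay in a fixed compact rectangle in $(0,\infty)^2$, on which $\mu_\alpha$ is a Lipschitz function of them. Thus $\|\mu-\mu^\infty\|\le C\delta$. Applying $(1+\Lambda)^{-1}$ to the identity $\eta=\Lambda u-W^{-1}(\mu-\mu^\infty)$ gives $R_N\le C\delta$.
\end{proof}

\paragraph{Complex singularities of the balanced current --}

We now let position vary in the cylinder $\mathcal C=\mathbb C/\mathbb Z$. At a point where $\nu^\infty_\alpha=0$ and $V^\infty_\alpha\ne0$, no finite current satisfies Eq.~\eqref{E:muinf}. Such a point always exists.

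\begin{lemma}\label{L:zero}
If $0<s<\sigma_o$ and $0<p\le1$, then $1-p+pG_s$ has a complex zero at which $j\ne0$.
\end{lemma}

\begin{proof}
The function $G_s$ is real on the line $\mathrm{Re}\,z=1/2$. Completing the square in its Fourier series gives, for integer $k$,
\[
G_s(\tfrac12+2\pi is^2k)=(-1)^ke^{2\pi^2s^2k^2}G_s(\tfrac12).
\]
So $1-p+pG_s$ has at least $y/(2\pi s^2)-C$ distinct zeros on this line with $0<\mathrm{Im}\,z<y$. Let $n(y)$ count the zeros of $j$ in $\mathcal C$ with $0<\mathrm{Im}\,z<y$. Since $j>0$ on $\Gamma$ and $|j(x+iy)|\le Ce^{y^2/(2\sigma_o^2)}$, Jensen's formula gives
\[
2\pi\int_0^Yn(y)\,dy=\int_\Gamma\log\frac{|j(x+iY)|}{j(x)}\,dx\le\frac{Y^2}{2\sigma_o^2}+C .
\]
If every zero of $1-p+pG_s$ were a zero of $j$, the left side would be at least $Y^2/(2s^2)-CY$. This is impossible for large $Y$.
\end{proof}

A singularity only forces large Fourier coefficients along a subsequence. To obtain a bound at every $N$, we must also exclude long gaps. The next proof starts from Ostrowski's overconvergence argument~\cite{remmert} and uses two classical facts~\cite{ransford}.
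\begin{itemize}
\item \emph{Two-constants theorem.} If a disc $U$ contains a segment $I$ and a compact set $K$, there is $\omega\in(0,1)$ such that $\sup_K|g|\le(\sup_I|g|)^\omega(\sup_U|g|)^{1-\omega}$ for all bounded holomorphic $g$ on $U$.
\item \emph{Rad\'o's theorem.} A continuous function that is holomorphic off its zero set is holomorphic.
\end{itemize}

\begin{lemma}\label{L:approx}
Let $S\subset\mathcal C$ be closed, discrete and disjoint from $\Gamma$. Let $F$ be holomorphic on $(\mathcal C\setminus S)\times\mathbb C$. Suppose that $F(z,\cdot)\not\equiv0$ for every $z\notin S$, and that $F(z_0,\cdot)$ has no zero for some $z_0\notin S$. Let $h$ be real-analytic on $\Gamma$ with $F(x,h(x))=0$. Then there is $C_0$ such that
\[
\|h-P\|\ge e^{-C_0m}
\]
for all large $m$ and all $P$ of degree at most $m$.
\end{lemma}

\begin{proof}
Otherwise there are $m_k\to\infty$ and $P_k$ of degree at most $m_k$ with $m_k^{-1}\log\|h-P_k\|\to-\infty$. Say that $P_k\to g$ \emph{fast} on a set if $m_k^{-1}\log\sup|P_k-g|\to-\infty$ there. The coefficients of $P_k$ are uniformly bounded. Hence $h-P_k$ has Lipschitz constant $\mathcal O(m_k^2)$ on $\Gamma$, and so $P_k\to h$ fast on $\Gamma$. Also $|P_k|\le e^{\mathcal O(m_k)}$ on compact subsets of $\mathcal C$.

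By the two-constants theorem, if $g$ is holomorphic on a disc and $P_k\to g$ fast on a segment in it, then $P_k\to g$ fast on every compact subset of the disc. Consider the open set of points near which $P_k$ converges fast to a holomorphic function. It contains $\Gamma$. Let $\Omega$ be its component containing $\Gamma$, and extend $h$ to $\Omega$ as $\lim P_k$. We have two facts.

(a) If $h$ continues analytically along a path that starts in $\Omega$, the path lies in $\Omega$. This follows by applying the preceding observation along a chain of discs.

(b) If $\Omega$ contains a punctured disc, it contains the center. This follows from the maximum principle on a small circle.

We claim that $|h(z)|\to\infty$ as $z\in\Omega$ tends to any $z_*\in\partial\Omega\setminus S$. Suppose instead that $z_l\to z_*$ and $h(z_l)\to\zeta_*\in\mathbb C$. The identity $F(z,h(z))=0$ holds on the connected set $\Omega\setminus S$, so $F(z_*,\zeta_*)=0$. By the Weierstrass preparation theorem, the zeros of $F(z,\zeta)$ near $(z_*,\zeta_*)$ are those of a monic polynomial in $\zeta$ with coefficients holomorphic in $z$. We may take this polynomial square-free. Its discriminant then has no zero in a small punctured disc about $z_*$, so its roots continue along every path in that punctured disc. Near $z_l$, for large $l$, the function $h$ is one of these roots. By (a) and (b), $z_*\in\Omega$, which is a contradiction. This proves the claim.

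Now suppose that a point $z_*\in\partial\Omega\setminus S$ exists. On a small disc about it, take the function equal to $1/h$ in $\Omega$ and to zero elsewhere. It is continuous by the claim, and so holomorphic by Rad\'o's theorem. It is not identically zero, so its zero at $z_*$ is isolated. Then (b) again gives $z_*\in\Omega$, a contradiction.

Hence $\partial\Omega\subset S$. As $\mathcal C\setminus S$ is connected, it lies in $\Omega$. But then $F(z_0,h(z_0))=0$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem~\ref{T:lower}]
Let $S$ be the zero set of $j$, and take
\[
F(z,\zeta)=\nu_\ee^\infty(z)\,T(\zeta,V^\infty_\ee(z))-1,\qquad h=\mu^\infty_\ee .
\]
For $z\notin S$ we have $F(z,tV_\ee^\infty(z))\to-1$ as $t\to+\infty$, so $F(z,\cdot)\not\equiv0$. Lemma~\ref{L:zero} supplies $z_0\notin S$ with $F(z_0,\cdot)\equiv-1$. With $m$ as in Eq.~\eqref{E:band}, Lemma~\ref{L:approx} gives
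\[
R_N^2\ge\frac14\sum_{\beta,\,|n|>m}|\wt\eta_\beta(n)|^2
\ge c\sum_{|n|>m}|\wt\mu^\infty_\ee(n)|^2\ge c\,e^{-2C_0m}.
\]
Since $m=\mathcal O(\sqrt{\log N})$, the inequality follows. Comparison with Eq.~\eqref{E:Rup} shows that $\lambda<\infty$.
\end{proof}

\paragraph{The exact rate of convergence --}

The gain of a neuron in the balanced state is $\gamma_\alpha(x)=\partial_\mu\phi(\mu_\alpha^\infty(x),V_\alpha^\infty(x))>0$. Write $\widehat\gamma_\alpha=\exp\int_\Gamma\log\gamma_\alpha$ for its geometric mean.

\begin{theorem}\label{T:sharp}
Assume Eq.~\eqref{E:standing}. Suppose either that $\sigma_\ee>\sigma_\ii$, or that $\sigma_\ee=\sigma_\ii$ and
\begin{equation}\label{E:gain}
w_{\ee\ee}\widehat\gamma_\ee-w_{\ii\ii}\widehat\gamma_\ii<2\sqrt{D\,\widehat\gamma_\ee\widehat\gamma_\ii}.
\end{equation}
Then Eq.~\eqref{E:FP} has solutions $\nu^N$, for all large $N$, whose rates and mean currents converge uniformly to $\nu^\infty$ and $\mu^\infty$. They satisfy
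\begin{equation}\label{E:sharp}
cR_N\le\|\nu^N-\nu^\infty\|\le CR_N,\qquad
\liminf_{N\to\infty}\frac{-\log\|\nu^N-\nu^\infty\|}{\sqrt{\log N}}=\lambda .
\end{equation}
\end{theorem}

For equal gains, Eq.~\eqref{E:gain} follows from the stability condition $w_{\ee\ee}<w_{\ii\ii}$ of Ref.~\cite{rd}. For the weights simulated there, it holds whenever $\widehat\gamma_\ee\le6.5\,\widehat\gamma_\ii$.

The main step is to invert $L_N=1-\gamma W\Lambda$, where $\gamma=\mathrm{diag}(\gamma_\ee,\gamma_\ii)$. Because the gains vary in space, this operator couples the Fourier modes.

\begin{lemma}\label{L:inv}
Under the hypotheses of Theorem~\ref{T:sharp}, $L_N$ is invertible on $L^2$ for large $N$, and $\|(1+\Lambda)f\|\le C\|L_Nf\|$. The same holds in the Sobolev space $H^1$.
\end{lemma}

\begin{proof}
If the $L^2$ estimate fails, there are real $f$, along a sequence $N\to\infty$, with $\|(1+\Lambda)f\|=1$ and $L_Nf\to0$. Put $y=\Lambda f$ and $g=Wy$. Then $f,y,g$ are bounded in $L^2$ and
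\begin{equation}\label{E:fg}
f_\alpha=\gamma_\alpha g_\alpha+o(1).
\end{equation}
It suffices to show $g\to0$. Then $y\to0$ and $f\to0$, contradicting the normalization.

\emph{Case $\sigma_\ee>\sigma_\ii$.} Positivity of $\Lambda$ gives $\langle f_\beta,y_\beta\rangle\ge0$. The cross term satisfies
\[
|\langle f_\ii,y_\ee\rangle|\le\sup_n\frac{\Lambda_\ee(n)}{(1+\Lambda_\ee(n))(1+\Lambda_\ii(n))}
\le\sup_n\min\left(\frac{\Lambda_\ee(n)}{\Lambda_\ii(n)},\frac1{\Lambda_\ii(n)}\right)\to0 .
\]
Indeed, the first entry of the minimum is independent of $N$ and vanishes as $|n|\to\infty$, while the second vanishes as $N\to\infty$ for each $n$. By Eq.~\eqref{E:fg},
\[
\langle\gamma_\ii g_\ii,g_\ii\rangle=w_{\ii\ee}\langle f_\ii,y_\ee\rangle-w_{\ii\ii}\langle f_\ii,y_\ii\rangle+o(1)\le o(1),
\]
so $g_\ii\to0$. The identity $w_{\ii\ii}g_\ee=w_{\ee\ii}g_\ii-Dy_\ee$ now gives
\[
0\le\langle f_\ee,y_\ee\rangle=-\frac{D}{w_{\ii\ii}}\langle\gamma_\ee y_\ee,y_\ee\rangle+o(1).
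\]
Hence $y_\ee\to0$ and $g_\ee\to0$.

\emph{Case $\sigma_\ee=\sigma_\ii$.} Here $\Lambda(n)$ is a scalar. Let $k\ge0$ minimize $|\log\Lambda(k)|$. Then $k\to\infty$, and the ratios of consecutive multipliers near $k$ diverge. So $\Lambda(k-1)\to\infty$ and $\Lambda(k+1)\to0$. Up to $o(1)$ in $L^2$, therefore, $f$ contains only the modes $|n|\ge k$ and $g$ only the modes $|n|\le k$.

For the shared modes $\pm k$ we use Szeg\H{o}'s factorization~\cite{gs},
\[
\gamma_\alpha=\widehat\gamma_\alpha\,a_\alpha\overline{a_\alpha},\qquad
a_\alpha(x)=\exp\sum_{n\ge1}\wt{\log\gamma_\alpha}(n)\,e^{2\pi inx}.
\]
Both $a_\alpha$ and $1/a_\alpha$ are smooth, have mean one, and have no negative modes. Eq.~\eqref{E:fg} reads $f_\alpha/a_\alpha=\widehat\gamma_\alpha\overline{a_\alpha}g_\alpha+o(1)$. We take the $k$th Fourier coefficient of each side. On the right only the modes $n\ge k$ of $g_\alpha$ enter, giving $\widehat\gamma_\alpha\wt g_\alpha(k)+o(1)$. On the left only the modes $n\le k$ of $f_\alpha$ enter. Those with $n\le-k$ are paired with modes of $1/a_\alpha$ of index at least $2k$, whose $\ell^2$ norm tends to zero. So the left side gives $\wt f_\alpha(k)+o(1)$.

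With $t=\Lambda(k)$ and $\widehat\gamma=\mathrm{diag}(\widehat\gamma_\ee,\widehat\gamma_\ii)$, this says $(1-t\widehat\gamma W)\wt f(k)\to0$. By Eq.~\eqref{E:gain}, for all $t\ge0$,
\[
\det(1-t\widehat\gamma W)=1-t(w_{\ee\ee}\widehat\gamma_\ee-w_{\ii\ii}\widehat\gamma_\ii)+t^2D\widehat\gamma_\ee\widehat\gamma_\ii\ge c(1+t)^2 .
\]
The inverse matrix thus has norm at most $C/(1+t)$, and $\wt f(k)\to0$. Since $f$ is real, $\wt f(-k)\to0$ too. Hence $\langle\gamma g,g\rangle=\langle f,g\rangle+o(1)\to0$, as required.

This proves the $L^2$ estimate. The $H^1$ estimate follows by applying it to $f'$, since $L_Nf'=(L_Nf)'+\gamma'W\Lambda f$. On either space $L_N$ is injective and differs from the identity by a compact operator, so it is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Write $u=u^0+f$ with $u^0=(1+\Lambda)^{-1}\eta$. Then $\|u^0\|=R_N$, and $u^0\to0$ in $H^1$ by dominated convergence. Put $\xi=\Lambda u-\eta=\Lambda f-u^0$. By Eq.~\eqref{E:err}, Eq.~\eqref{E:FP} is equivalent to
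\begin{equation}\label{E:contract}
L_Nf=-(1+\gamma W)u^0+Q(\xi),
\end{equation}
where, componentwise,
\[
Q(\xi)=\phi\big(\mu^\infty+W\xi,\ V^\infty+N^{-1/2}B(\eta+\xi)\big)-\nu^\infty-\gamma W\xi .
\]
The function $\phi$ is smooth and $H^1(\Gamma)$ is an algebra embedded in $L^\infty$. So $\|Q(0)\|_{H^1}\le CN^{-1/2}$, and $Q$ has Lipschitz constant at most $C(r+N^{-1/2})$ on the $H^1$ ball of small radius $r$. By Lemma~\ref{L:inv}, Eq.~\eqref{E:contract} defines a contraction of the ball $\|(1+\Lambda)f\|_{H^1}\le r/2$ for small fixed $r$ and large $N$. Its fixed point satisfies
\[
\|(1+\Lambda)f\|_{H^1}\le C\big(\|u^0\|_{H^1}+N^{-1/2}\big)\to0 .
\]
Thus $u$ and $\mu-\mu^\infty=W\xi$ tend to zero uniformly.

Pointwise, $|Q(\xi)|\le C(N^{-1/2}+|\xi|^2)$. The $L^2$ estimate of Lemma~\ref{L:inv} therefore gives
\[
\|(1+\Lambda)f\|\le C(R_N+N^{-1/2})+o(1)\,\|(1+\Lambda)f\| .
\]
By Theorem~\ref{T:lower}, $N^{-1/2}\le R_N$ for large $N$. So $\|u\|\le CR_N$, and Theorem~\ref{T:lower} gives the reverse inequality.

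By Eq.~\eqref{E:Rup}, the lower limit in Eq.~\eqref{E:sharp} is at least $\lambda$. Conversely, let $\beta$ attain the minimum in Eq.~\eqref{E:lambda}. Choose $n\to\infty$ with $|\wt\eta_\beta(n)|=e^{-2\pi(d_\beta+o(1))n}$, and let $N$ be the largest even integer with $\Lambda_\beta(n)\le1$. Then $R_N\ge|\wt\eta_\beta(n)|/2=e^{-(\lambda+o(1))\sqrt{\log N}}$.
\end{proof}

\paragraph{Examples with Gaussian and cosine input --}

For purely Gaussian input, $p=1$, the exponent has an explicit bound. With $q=e^{-2\pi^2s^2}$, Jacobi's triple product is
\begin{equation}\label{E:jacobi}
G_s(z)=\prod_{k\ge1}(1-q^{2k})(1+q^{2k-1}e^{2\pi iz})(1+q^{2k-1}e^{-2\pi iz}).
\end{equation}
The zeros nearest to $\Gamma$ are $\frac12\pm i\pi s^2$. Thus $\nu_\ee^\infty$ vanishes at $\frac12+i\pi s_\ee^2$, and $j=G_{\sigma_o}$ does not. Eq.~\eqref{E:muinf} extends to the strip $|\mathrm{Im}\,z|<\min(d_\ee,d_\ii)$ away from the zeros of $j$, so this strip cannot contain that point. For $\sigma_\ee\ge\sigma_\ii$ we obtain
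\begin{equation}\label{E:explicit}
\lambda\le\frac{\pi(\sigma_o^2-\sigma_\ee^2)}{\sigma_\ii},
\end{equation}
whatever the weights and the function $\psi$. With $p=1$, the widths $\sigma_o=0.2$ and $\sigma_\ee=\sigma_\ii=0.1$ of Ref.~\cite{rd} give $\lambda<0.95$. The exponent vanishes as $\sigma_o$ decreases to $\sigma_\ee$, where the balanced solution sharpens its input most.

Broadening the input to a single harmonic does not restore an algebraic rate. Take $j=1+p\cos2\pi x$ with $0<p<\min_\beta\wt G_\beta(1)$. Then $\nu_\beta^\infty=\overline\nu_\beta[1+p\cos(2\pi x)/\wt G_\beta(1)]$ is positive on $\Gamma$, and its complex zeros differ from those of $j$. This replaces Lemma~\ref{L:zero}. The rest of the proofs of Theorems~\ref{T:lower} and \ref{T:sharp} is unchanged.

\paragraph{A finite spiking network --}

The same obstruction can be established directly in a network of spiking neurons, with a different neuron and synapse model. Place $N/2$ neurons of each type at $x_k=2k/N$. Between synaptic events, a potential of type $\alpha$ obeys
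\[
v'=-v+\sqrt N\,\overline j_\alpha j(x_k),\qquad v(0)=0 .
\]
The neuron fires with intensity $\min(e^v,N)$ and is not reset. The cap serves only to exclude explosion. When a neuron of type $\beta$ at $y$ fires, each potential of type $\alpha$ at $x$ jumps by $J_{\alpha\beta}/\sqrt N$ with probability $\kappa G_\beta(x-y)\le1$. Transmission is independent across targets and across spikes. We take $J_{\alpha\ee}>0>J_{\alpha\ii}$. The mean weights are $w_{\alpha\beta}=\kappa|J_{\alpha\beta}|/2$, and the balanced solution is again Eq.~\eqref{E:bal}.

Divide each population into blocks of between $\lfloor N^{1/4}\rfloor$ and $2\lfloor N^{1/4}\rfloor$ consecutive neurons, and divide $\Gamma$ into the corresponding arcs. Let $r_\alpha(x,t)$ be the mean intensity of the block at $x$. The recent population rate is $A(t)=N^{-1}\sum_{t_l\le t}e^{-(t-t_l)}$, where $t_l$ runs over all spike times in the network.

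\begin{theorem}\label{T:spiking}
Assume Eq.~\eqref{E:standing} for this network and fix $\alpha\in\{\ee,\ii\}$. There is $C_1$ such that, for every $A_0>0$,
\[
\sup_{t\ge0}\ \mathbb P\Big(A(t)\le A_0\ \text{ and }\ \|r_\alpha(\cdot,t)-\nu_\alpha^\infty\|\le e^{-C_1\sqrt{\log N}}\Big)\to0
\]
as $N\to\infty$. If $p=1$, any $C_1>\pi(\sigma_o^2-\sigma_\alpha^2)/\sigma$ will do.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $A_0$, but not on $t$. List the spikes in $[0,t]$ in order, with times $t_l$, positions $y_l$ and types $\beta_l$. Put
\[
c_l=N^{-1/2}J_{\alpha\beta_l}e^{-(t-t_l)},\qquad q_l(x)=\kappa G_{\beta_l}(x-y_l).
\]
In the sums and products below, keep spike $l$ only if $\sum_{l'\le l}e^{-(t-t_{l'})}\le A_0N$. This is decided before the spike is transmitted, and all spikes are kept when $A(t)\le A_0$. Then
\begin{equation}\label{E:sums}
\sum_l|c_l|\le C\sqrt N,\qquad\sum_lc_l^2\le C,\qquad\sum_l|c_l|^3\le CN^{-1/2}.
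\end{equation}

Let $\chi_{kl}$ indicate that spike $l$ reaches neuron $k$ of type $\alpha$, and define
\[
Z_k=\prod_l\frac{e^{c_l\chi_{kl}}}{1+q_l(x_k)(e^{c_l}-1)} .
\]
Condition on the past and on $(t_l,y_l,\beta_l)$. The $l$th factors for different $k$ are then independent, with mean one and second moment at most $e^{Cc_l^2}$. So the partial products have mean one and are uncorrelated across $k$. By Eq.~\eqref{E:sums} they have bounded second moments. Let $\overline Z(x)$ be the average of $Z_k$ over the block at $x$. Fatou's lemma gives $\mathbb E\|\overline Z-1\|^2\le CN^{-1/4}$. Hence
\begin{equation}\label{E:Zgood}
\|\overline Z-1\|\le N^{-1/10}
\end{equation}
except with probability $\mathcal O(N^{-1/20})$. We show that, for large $N$, Eq.~\eqref{E:Zgood} excludes the event in the theorem. Suppose that both hold.

Since all spikes are kept, $e^{v_k(t)}=Z_ke^{\Psi(x_k)}$, where
\[
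\Psi=\sqrt N(1-e^{-t})\overline j_\alpha j+\sum_l\log\big[1+q_l(e^{c_l}-1)\big].
\]
The $l$th logarithm is $c_lq_l+c_l^2(q_l-q_l^2)/2+\mathcal O(|c_l|^3)$. The Fourier coefficients of $j$ and $q_l$ are $\mathcal O(e^{-2\pi^2\sigma^2n^2})$, and those of $q_l^2$ are $\mathcal O(e^{-\pi^2\sigma^2n^2})$. Fix $0<\theta\le1/10$ and put $m=\lceil(1+\theta)\sqrt{\log N}/(2\pi\sigma)\rceil$. By Eq.~\eqref{E:sums}, $\Psi$ is uniformly within $\mathcal O(N^{-\theta})$ of a real polynomial $P$ of degree at most $m$. The same expansion shows that $\Psi$ varies by $\mathcal O(N^{-1/4})$ across a block, whose length is $\mathcal O(N^{-3/4})$. On every block where the cap is inactive, therefore,
\begin{equation}\label{E:logr}
\log r_\alpha=P+\log\overline Z+\mathcal O(N^{-\theta}).
\end{equation}

Put $\delta=e^{-C_1\sqrt{\log N}}$, which exceeds $N^{-\theta}$ for large $N$. Outside a set $X$ of measure $\mathcal O(\delta^2)$, both $r_\alpha$ and $\overline Z$ lie in a fixed compact subset of $(0,\infty)$. The cap is inactive there, since one capped neuron would give $r_\alpha\ge N^{3/4}/2$. By Eq.~\eqref{E:logr}, $P$ is bounded outside $X$, and $P-\log\nu_\alpha^\infty$ has $L^2$ norm $\mathcal O(\delta)$ outside $X$. Lemma~\ref{L:bern} bounds $P$ on $X$ as well. Thus $\|P-\log\nu^\infty_\alpha\|\le C\delta$.

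Now apply Lemma~\ref{L:approx} with $h=\log\nu^\infty_\alpha$, $F(z,\zeta)=\nu_\alpha^\infty(z)e^{-\zeta}-1$ and $S$ empty. Lemma~\ref{L:zero} supplies $z_0$. We get $C\delta\ge e^{-C_0m}$, with $C_0$ independent of $A_0$. This fails for large $N$ if $C_1>(1+\theta)C_0/(2\pi\sigma)$.

If $p=1$, Eq.~\eqref{E:jacobi} shows that the $n$th Fourier coefficient of $h$, for $n\ge1$, has modulus $q^n/[n(1-q^{2n})]$ with $q=e^{-2\pi^2s_\alpha^2}$. Taking $n=m+1$ shows that any $C_0>2\pi^2s_\alpha^2$ is admissible. Choosing $\theta$ small gives the stated range of $C_1$.
\end{proof}

\paragraph{Discussion --}

Under the hypotheses of Theorem~\ref{T:sharp}, the balanced solution of Ref.~\cite{rd} is a true limit of the nonlinear mean-field equation. But a large network reaches accuracy $\delta$ only if $\log N\ge c\log^2(1/\delta)$. Each Fourier mode on its own behaves as homogeneous theory suggests: since $\Lambda u\to\eta$, we have $\sqrt N\,\wt u_\beta(n)\to\wt\eta_\beta(n)/\wt G_\beta(n)$. Because $\lambda<\infty$, these limits grow faster than exponentially along a subsequence of modes in at least one population. The first correction in the usual $1/\sqrt N$ expansion therefore does not exist, even as a distribution.

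The threshold-linear approximation cannot detect this. It makes $\mu^\infty$ proportional to $\nu^\infty$, so $\wt\eta$ has Gaussian decay and $R_N$ is bounded by a negative power of $N$. The limiting rates are independent of the neuron model, but the speed at which they are approached depends on it qualitatively.

Our statements are asymptotic, and we have not estimated their prefactors. At simulated network sizes the lowest modes in Eq.~\eqref{E:R}, which scale as $1/\sqrt N$, may dominate, so there is no conflict with the numerical results of Ref.~\cite{rd}. Theorem~\ref{T:sharp} does not assert dynamical stability or global uniqueness. Theorem~\ref{T:spiking} is only a lower bound, and it concerns instantaneous rather than time-averaged rates. We have not proved the corresponding bound for integrate-and-fire neurons on a frozen random graph.

\end{document}
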